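# Smoothness Thresholds for Regression Quantiles on Linear Sieves

Claude

*Autonomous unpublished manuscript*

A conditional quantile function of $q$ variables with smoothness $r$ is often estimated by quantile regression on a $p$-dimensional space of functions. He and Shi (1996) obtained the optimal rate for tensor-product splines when $r>q/2$ and asked whether such a restriction is necessary. We answer this question for the class of all spaces that share two properties of splines: uniform approximation error $O(p^{-r/q})$, and a ratio $O(\sqrt p)$ between the supremum and $L_2$ norms. For a fixed quantile level, errors with a positive Lipschitz density near the quantile, and $p\le n^{1-\epsilon}$, the worst-case squared $L_2$ error has the exact order
$$p/n+p^{-2r/q}+p^{1-4r/q}+p^5/n^4 .$$
Over this class, therefore, the optimal rate can be guaranteed if and only if $r\ge q/2$, and consistency if and only if $r>q/4$. The third term is attained by a subspace of codimension one in the spline space. The fourth is present even in a correct linear model. For all fixed designs with leverages $O(p/n)$, we prove the classical rate when $p=O(n^{3/4})$ and consistency when $p=o(n^{4/5})$. Both limits are sharp for identically distributed errors whose density is differentiable at the quantile, except possibly at a median where the derivative vanishes.

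AMS subject classifications: primary 62G08; secondary 62G20, 62J05.

Key words and phrases: B-splines, increasing dimension, leverage, rate of convergence, regression quantile, series estimator.

## 1. INTRODUCTION

Series estimators are attractive because they turn a nonparametric problem into a linear regression. One chooses a $p$-dimensional space $\mathcal V$ of functions, called a sieve, and fits it as though it were a correct model. Least squares asks little of this space. If it approximates well and has no points of excessive leverage, the optimal rate of Stone (1982) follows at every degree of smoothness; see Belloni, Chernozhukov, Chetverikov and Kato (2015). It is natural to ask whether median and quantile regression are equally undemanding.

Let $(T_i,Y_i)$ be independent copies of $(T,Y)$, with $T\in[0,1]^q$ and
$$Y_i=g_0(T_i)+e_i,\qquad \Pr(e_i\le0\mid T_i)=\tau,\qquad 1\le i\le n, \tag{1.1}$$
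for a fixed $\tau\in(0,1)$. The regression quantile of Koenker and Bassett (1978) is any $\hat g\in\mathcal V$ that minimizes
$$\sum_{i=1}^n\rho(Y_i-f(T_i)),\qquad \rho(x)=x(\tau-1\{x\le0\}). \tag{1.2}$$

He and Shi (1996) studied this estimator, with an additional linear term, for tensor-product B-splines. They obtained the optimal rate when the smoothness $r$ of $g_0$ exceeds $q/2$, which amounts to $p^2/n\to0$. They conjectured that the spline method cannot do without this restriction, and supported the conjecture by an analogy with linear models having many parameters.

The same restriction appears in later work. Belloni, Chernozhukov, Chetverikov and Fernández-Val (2019) treat general bases, uniformly in $\tau$. They assume that the population fit is uniformly consistent, and they still need $p^2/n\to0$ up to logarithms. Cattaneo, Feng and Shigida (2024) remove the restriction for bases that separate across cells, but retain it for connected bases.

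The linear model has a parallel history, beginning with Huber (1973). With $h$ denoting the largest leverage, Yohai and Maronna (1979) proved norm consistency of M-estimators when $ph\to0$. Portnoy (1984), Welsh (1989) and He and Shao (2000) work under further conditions on the design. Mammen (1989) reaches nearly $p=n^{2/3}$ for smooth scores. Lei, Bickel and El Karoui (2018) allow $p$ proportional to $n$ for smooth, strongly convex losses. These results do not determine what leverage alone guarantees for regression quantiles.

We find the exact worst-case rate in both problems. Section 2 describes the sieves. Section 3 shows that the sum of squared errors in a correct linear model is $O_p(p+p^2h^3)$, provided $ph^N\to0$ for some fixed $N$, and that this bound is sharp. Section 4 adds the approximation error. The threshold $q/2$ of He and Shi turns out to be exactly right for the class of sieves considered, and one linear constraint on the spline space is enough to exhibit it. Its cause is the approximation error: the linear model analogy leads only to the threshold $q/6$. The proofs are in the Appendix.

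The main device is a martingale construction of an approximate minimizer. It uncovers the errors from below in geometrically shrinking steps and corrects the fit after each step. In spirit it resembles the re-solving policies of Jasin and Kumar (2012). We also borrow Gaussian smoothing from Audibert and Catoni (2011) and Oliveira (2016), and a leave-one-out count of the kind used by Gibbs, Cherian and Candès (2025). Biases of order $p/n$ are well known; see Huber (1973), Franguridi, Gafarov and Wüthrich (2020), and Bai, Mei, Wang and Xiong (2021). Our lower bounds show how a design can collect many such biases into one large error.

## 2. REGRESSION QUANTILES ON REGULAR SIEVES

For $r>0$, let $C_r$ be the unit Hölder ball on $[0,1]^q$. Its members have partial derivatives up to order $\lceil r\rceil-1$ bounded by one. Those of the highest order are Hölder continuous with exponent $r-\lceil r\rceil+1$ and constant one. Write $\|f\|^2=Ef^2(T)$. The sieve and $g_0\in C_r$ may change with $n$, but the positive constants $b_0,b_1,b_2$ and $\epsilon$ do not.

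CONDITION 1. For every $g\in C_r$ there is an $f\in\mathcal V$ with $\|f-g\|_\infty\le b_2p^{-r/q}$.

CONDITION 2. $\|f\|_\infty^2\le b_2\,p\,\|f\|^2$ for all $f\in\mathcal V$.

We call a sieve *regular* if it satisfies both conditions. Our upper bounds use Condition 1 only for $g=g_0$.

Fix an integer $k_0>r$. Let $S_M$ be the space of tensor-product splines of order $k_0$ with $M$ equal intervals in each variable. Its dimension is of order $M^q$. It is regular when $T$ has a density bounded away from zero and infinity (Schumaker, 1981, Chap. 12).

Let $F_i$ be the distribution function of $e_i$, taken conditionally on the design when the design is random.

CONDITION 3. The $e_i$ are independent. On $[-b_0,b_0]$, each $F_i$ has a derivative $\phi_i$ that lies between $1/b_1$ and $b_1$ and has Lipschitz constant at most $b_1$.

No moments are assumed, and the errors may be heteroscedastic. For the lower bounds we use a common law $F$, with $F(0)=\tau$ and derivative $\phi$. When $\phi'(0)$ exists, we put
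$$\kappa=\frac{\tau(1-\tau)\phi'(0)}{2\phi(0)^2}. \tag{2.1}$$
All results hold for every choice of minimizer.

## 3. ASYMPTOTIC RESULTS FOR THE LINEAR MODEL

Let $Y=\mu+e\in R^n$ with $\mu$ nonrandom, and let $V$ be a nonrandom subspace of dimension $p\ge1$. Let $\hat\mu$ minimize $\sum_i\rho(Y_i-f_i)$ over $f\in V$. We write $P$ for the orthogonal projection on $V$, $h_i=P_{ii}$ for the leverages, and $h$ for an upper bound on them. The Euclidean norm is $|\cdot|$.

CONDITION 4. $ph^N\to0$ for some fixed $N\ge1$.

The classical requirement is the case $N=1$. We call the design *balanced* if $h=O(p/n)$. A balanced design satisfies Condition 4 whenever $p\le n^{1-\epsilon}$.

It is useful not to insist that $F_i(0)=\tau$. Let $\nu$ be any nonrandom vector having the same projection on $V$ as $(\tau-F_i(0))_{i\le n}$. When $\mu$ is the vector of true quantiles, we take $\nu=0$.

THEOREM 3.1. *Assume Conditions 3 and 4 and $|\nu|_\infty\to0$. Then*
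$$|\hat\mu-\mu|^2=O_p(p+R+hR^2),\qquad R=ph+|\mu-P\mu|^2+|\nu|^2. \tag{3.1}$$
*In particular, in a correct linear model, where $\mu\in V$ and $F_i(0)=\tau$,*
$$|\hat\mu-\mu|^2=O_p(p+p^2h^3). \tag{3.2}$$

The second term in (3.2) cannot be reduced.

THEOREM 3.2. *Let the errors have a common law satisfying Condition 3, with $F(0)=\tau$. Suppose that $\phi'(0)$ exists, and that $\tau\ne1/2$ or $\phi'(0)\ne0$. Let $p$ and $h$ satisfy Condition 4, $h\ge4p/n$ and $ph^3\ge1$. Then there are correct linear models of dimension $p$, with leverages at most $h$, such that*
$$\Pr(|\hat\mu-\mu|^2\ge cp^2h^3)\to1\qquad\text{for some }c>0.$$

The theorem covers normal errors at every $\tau\neq1/2$ and exponential errors at every $\tau$.

COROLLARY 3.1. *Let $p\le n^{1-\epsilon}$, and let the errors be as in Theorem 3.2.*

(a) *$n^{-1}|\hat\mu-\mu|^2=O_p(p/n)$ in all correct balanced linear models if and only if $p=O(n^{3/4})$.*

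(b) *$n^{-1}|\hat\mu-\mu|^2=o_p(1)$ in all such models if and only if $p=o(n^{4/5})$.*

*For sufficiency, the errors need only satisfy Condition 3.*

## 4. SIEVE APPROXIMATION IN HIGHER DIMENSIONS

We return to model (1.1), with $p\to\infty$.

THEOREM 4.1. *Under Conditions 1–3, if $p\le n^{1-\epsilon}$, then $\|\hat g-g_0\|^2=O_p(\Omega_{n,p})$, where*
$$\Omega_{n,p}=\frac pn+p^{-2r/q}+p^{1-4r/q}+\frac{p^5}{n^4}. \tag{4.1}$$

*Remark.* Suppose that the model and the fit also contain a linear term $X^T\beta$ of fixed dimension, with $X$ bounded and $E\,\mathrm{Var}(X\mid T)$ nonsingular. Let the assumptions on the errors hold given $(X,T)$. Then $E(X^T\beta+f(T))^2\ge c(|\beta|^2+\|f\|^2)$, so the enlarged space satisfies Condition 2. The same proof bounds $|\hat\beta-\beta_0|^2+\|\hat g-g_0\|^2$ in this partly linear model.

The last two terms of (4.1) have no counterpart for least squares. The next theorem shows that all four are needed.

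THEOREM 4.2. *Let $T$ be uniform. Let the errors be independent of $T$, with a common law satisfying Condition 3. Suppose that $M\to\infty$ and $M^q\le n^{1-\epsilon}$. The sieves below are regular and have dimension $p\asymp M^q$, and $c$ denotes a positive constant.*

(a) *Let $r<q/2$ and $M^{q+r}=O(n)$. For each $\eta>0$ there are subspaces $\mathcal V\subset S_M$ of codimension one and functions $g_0\in C_r$ with*
$$\liminf\Pr(\|\hat g-g_0\|^2\ge cp^{1-4r/q})\ge1-\eta .$$
*If $r$ is not an integer, $g_0$ can be taken independent of $n$.*

(b) *Let $\kappa\ge7$ and $M^q/\sqrt n\to\infty$. There are spaces $\mathcal V\supset S_M$ such that, for $g_0=0$,*
$$\Pr(\|\hat g-g_0\|^2\ge cp^5/n^4)\to1 .$$

(c) *For piecewise polynomials, each of $cp/n$ and $cp^{-2r/q}$ is a lower bound for $\|\hat g-g_0\|^2$ with probability tending to one, for suitable $g_0\in C_r$.*

Say that a rate $a_n$ is *guaranteed* at dimension $p$ if $\|\hat g-g_0\|^2=O_p(a_n)$ for all regular sieves with dimension of order $p$, all $g_0\in C_r$, and all errors satisfying Condition 3.

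If the fourth term of (4.1) is the largest, then $p\ge n^{3/4}$ and part (b) applies. If the third is the largest, then $p^{1+r/q}\le n$ and $r\le q/2$. Part (a) then applies, except at $r=q/2$, where the third term equals the second. Passing to subsequences, and then minimizing (4.1) over $p$, gives the following.

COROLLARY 4.1. *For $p\le n^{1-\epsilon}$, a rate $a_n$ is guaranteed if and only if $\Omega_{n,p}=O(a_n)$. At the usual dimension $p\asymp n^{q/(2r+q)}$, the best guaranteed rate is*
$$n^{-\min(2r,\,4r-q)/(2r+q)}. \tag{4.2}$$
*Over all such $p$, the best guaranteed rates are as follows.*

| Smoothness | Best dimension | Squared error |
|---|---|---|
| $r\ge q/2$ | $n^{q/(2r+q)}$ | $n^{-2r/(2r+q)}$ |
| $q/3\le r<q/2$ | $n^{q/(4r)}$ | $n^{-(4r-q)/(4r)}$ |
| $q/4<r<q/3$ | $n^{q/(r+q)}$ | $n^{-(4r-q)/(r+q)}$ |
| $r\le q/4$ | none | consistency is not guaranteed |

*Remark.* The rate (4.2) does not need the full strength of Theorem 3.1. It is also exact for every convex Lipschitz loss with $E[\rho(e_i-x)-\rho(e_i)\mid T_i]\asymp\min(x^2,|x|)$ uniformly, such as Huber's loss with normal errors. The proof follows that of Theorem 4.2.

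The extra error comes from tall, narrow spikes, which are cheap under a loss that grows linearly. Lemma 5.3 below shows that the fit truncated to $[-1,1]$ has average squared error $O_p(p/n+p^{-2r/q})$ at the design points. One may also exclude spikes from the population fit by assumption, as Belloni et al. (2019) do.

CONDITION 5. Some minimizer $g^*$ of $E[\rho(Y-f(T))-\rho(Y)]$ over $\mathcal V$ satisfies $\|g^*-g_0\|_\infty\le b_0/2$.

THEOREM 4.3. *Assume Conditions 1–3 and 5, with $n^{q/(2r+q)}=O(p)$ and $p\le n^{1-\epsilon}$. Then*
$$\|\hat g-g_0\|^2=O_p(p/n+p^5/n^4).$$
*At $p\asymp n^{q/(2r+q)}$, these conditions imply the optimal rate if and only if $r\ge q/6$.*

Condition 5 can often be checked directly. Suppose that the errors are independent of $T$, and that the $L_2$ projection $\Pi$ on $\mathcal V$ has norm $L_p$ as an operator on bounded functions. Consider the continuous map
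$$f\mapsto\Pi\big[f-\{F(f-g_0)-\tau\}/\phi(0)\big]=\Pi\big[g_0+O((f-g_0)^2)\big].$$
If $L_p^2p^{-r/q}\to0$, it eventually sends $\{f\in\mathcal V:\|f-g_0\|_\infty\le2(1+L_p)b_2p^{-r/q}\}$ into itself. Brouwer's theorem gives a fixed point, which solves the population score equation and serves as $g^*$.

For uniform $T$ and periodic $g_0$, this covers tensor-product trigonometric polynomials, where $L_p=O(\log^qp)$. It also covers the full space $S_M$, where $L_p$ is bounded (Huang, 2003). Thus the conjectured necessity of $r>q/2$ does not hold for $S_M$ itself. For $q/6\le r<q/2$, the full spline space attains the optimal rate, while an equally good approximating subspace of codimension one does not. Our thresholds concern classes of sieves, and a particular sieve may do better.

## APPENDIX: PROOFS OF THE THEOREMS

Through the proof of Theorem 3.1 we assume its hypotheses, and the constants $c,C$ depend only on $b_0,b_1$ and the order of any moment taken. Afterwards they may depend on the other fixed parameters. We write $\|\xi\|_m=(E|\xi|^m)^{1/m}$ for a random variable $\xi$. The Burkholder and Rosenthal inequalities are in Hall and Heyde (1980, Chap. 2). Symmetrization, contraction and Sudakov's inequality are in Ledoux and Talagrand (1991).

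Put $\sigma_i=(hh_i)^{1/2}$, so that $h_i\le\sigma_i\le h$ and $\sum\sigma_i^2=ph$. Let
$$D(d)=\sum_i\min(d_i^2,|d_i|),\qquad \mathcal K_R=\{Px:|x|_1\le R\}.$$
Note that $D(x+y)\le4D(x)+4D(y)$. Suppose that $d\in V$ and $D(d)\le R$. Separating the coordinates with $|d_i|\le1$ from the others and projecting both parts, we get
$$d=v+y,\quad |v|^2\le R,\quad y\in\mathcal K_R;\qquad |d|\le\sqrt R+\sqrt hR,\quad |d|_\infty\le\sqrt{hR}+hR. \tag{5.1}$$

The first lemma constructs thresholds $t^0$ that nearly lie in $V$ and nearly solve the score equation.

LEMMA 5.1. *There are random vectors $f^0\in V$, $u$ and $t^0$, with $|t^0|_\infty\le b_0/2$, having the following properties. Put $\tilde e=e-t^0$, $z_i=\tau-1\{\tilde e_i\le0\}$ and $I_i^\pm(s)=1\{0<\pm\tilde e_i\le s\}$. For all $s>0$, all nonrandom vectors $v$ and all nonrandom index sets $S$,*

(a) $E(v^Tf^0)^2\le C|v|^2$;

(b) $\Pr(|\tilde e_i|\le s)\le Cs$ *and* $E[|f_i^0-t_i^0|^3\,1\{|\tilde e_i|\le s\}]\le Cs\sigma_i^3$;

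(c) $Pz=P(u+\nu)$ *a.s.,* $E|u|^2\le Cph$ *and* $|u|_\infty=o_p(1)$;

(d) $E\exp\{-\sum_{i\in S}I_i^\pm(s)\}\le\exp\{-c\min(s,1)\,\#S\}$.

*Proof.* Write $e_i=F_i^{-1}(U_i)$ with independent uniform $U_i$. Put $\tau_i=F_i(0)$, $s_0=b_0/(4b_1)$ and $s_k=2^{-k}s_0$. Then $F_i$ is bi-Lipschitz from $[-b_0,b_0]$ onto an interval containing $[\tau_i-4s_0,\tau_i+4s_0]$.

Let the columns of $X$ be an orthonormal basis of $V$, and put
$$\Lambda=\mathrm{diag}(\phi_i(0)),\qquad Q=\Lambda X(X^T\Lambda X)^{-1}X^T.$$
The operator norm of $Q$ is at most $C$, and
$$PQ=P,\qquad |Q_{ij}|\le C(h_ih_j)^{1/2},\qquad \sum_jQ_{ij}^2\le Ch_i.$$
Let $Q^\circ$ be $Q$ with its diagonal replaced by zero.

Start from $\theta_0=(\tau_i)$ and $w_{-1}=1$. For $k\ge0$ define, with products of vectors taken coordinatewise,
$$\gamma_k=\theta_k-s_k,\qquad w_k=\frac{1\{U>\gamma_k\}}{1-\gamma_k},\qquad \omega_k=w_k-w_{k-1},\qquad \eta_k=(1-\theta_k)\omega_k,$$
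$$\Delta_k=Q^\circ\eta_k,\qquad \theta_{k+1}=\theta_k+\Delta_k-\xi_k.$$
Here $\xi_k$ is chosen so that $\Delta_k-\xi_k$ is $\Delta_k$ truncated to $[-s_k/4,s_k/4]$. The truncation makes $\gamma_k$ strictly increasing in $k$. The sequences $\gamma_k$ and $\theta_k$ have a common limit $\theta$, with
$$s_k/2\le\theta_i-\gamma_{k,i}\le3s_k/2,\qquad |\theta_i-\tau_i|\le s_0/2. \tag{5.2}$$
Set $t_i^0=F_i^{-1}(\theta_i)$ and $f^0=\Lambda^{-1}Q\sum_k\eta_k\in V$.

Let $\mathcal F_k=\sigma(w_0,\dots,w_k)$, with $\mathcal F_{-1}$ trivial. Then $\theta_k$ and $\gamma_k$ are $\mathcal F_{k-1}$-measurable. By induction, each atom of $\mathcal F_k$ is a product of intervals. Given $\mathcal F_k$, the $U_i$ are therefore independent, and those with $w_{k,i}>0$ are uniform on $(\gamma_{k,i},1)$.

It follows that, given $\mathcal F_{k-1}$, the $\omega_{k,i}$ are independent, centered and bounded by $C$, with $E(|\omega_{k,i}|\mid\mathcal F_{k-1})\le Cs_k$. Also $\sum_k|\omega_{k,i}|\le C$, because $w_{k,i}$ increases until it drops to zero. In lexicographic order of $(k,l)$, the $\omega_{k,l}$ are martingale differences. For predictable coefficients and $m\ge2$, the Burkholder and Minkowski inequalities give
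$$\Big\|\sum_{k,l}\alpha_{k,l}\omega_{k,l}\Big\|_m^2\le C\sum_{k,l}s_k^{2/m}\|\alpha_{k,l}\|_m^2. \tag{5.3}$$
This proves (a). It also gives $\|\Delta_{k,i}\|_m\le Cs_k^{1/m}h_i^{1/2}$.

To prove (b), note that $|\phi_i(0)t_i^0-(\theta_i-\tau_i)|\le C(\theta_i-\tau_i)^2$ by Condition 3. Hence
$$|f_i^0-t_i^0|\le C\Big\{h_i+\sum_k|\xi_{k,i}|+\Big(\sum_k|\Delta_{k,i}|\Big)^2\Big\}. \tag{5.4}$$
The right side vanishes if $h_i=0$. Otherwise we use Rosenthal's inequality,
$$E(|\Delta_{k,i}|^m\mid\mathcal F_{k-1})\le C\{(s_kh_i)^{m/2}+s_kh_i\sigma_i^{m-2}\}.$$
Apply it with $m=3,6,8$, using $|\xi_{k,i}|^3\le\min\{|\Delta_{k,i}|^3,(4/s_k)^5\Delta_{k,i}^8\}$. This gives
$$E(\Delta_{k,i}^6\mid\mathcal F_{k-1})\le Cs_k\sigma_i^3,\qquad E(|\xi_{k,i}|^3\mid\mathcal F_{k-1})\le C\sigma_i^3\min\Big(\frac{s_k}{\sigma_i},\frac{\sigma_i}{s_k}\Big). \tag{5.5}$$
In particular, $\|\sum_k|\xi_{k,i}|\,\|_3\le C\sigma_i$ and $\|f_i^0-t_i^0\|_3\le C\sigma_i$. This settles (b) for $s\ge s_0/(2b_1)$.

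For smaller $s$, take the largest $j$ with $s_j>2b_1s$. By (5.2), the event $\{|\tilde e_i|\le s\}$ is contained in
$$A_j=\{\gamma_{j,i}<U_i\le\gamma_{j,i}+2s_j\},$$
and $\Pr(A_j\mid\mathcal F_{j-1})\le Cs_j$.

Let $\zeta\ge0$ be a function of $\Delta_{k,i}$ with $E(\zeta\mid\mathcal F_{k-1})\le a$ for a constant $a$. We claim that $E\zeta1_{A_j}\le Cas_j$. If $k<j$, this holds because $\zeta$ is $\mathcal F_{j-1}$-measurable. If $k\ge j$, then given $\mathcal F_{k-1}$ the event $A_j$ depends only on $U_i$. Since $Q^\circ_{ii}=0$, the variable $\zeta$ depends only on the other coordinates, and the claim follows again. Now (5.4), (5.5) and Minkowski's inequality on $A_j$ yield (b). In particular, $\tilde e_i\ne0$ a.s.

For (c), observe that for $k\ge1$,
$$w_k(1-\theta_k)-w_{k-1}(1-\theta_{k-1})=\eta_k-w_{k-1}(\theta_k-\theta_{k-1}).$$
Also $w_0(1-\theta_0)=1-\theta_0+\eta_0$, and $w_k(1-\theta_k)\to1\{\tilde e>0\}$ a.s. Summing, we find
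$$z=\tau-\theta_0+\sum_k\{\eta_k-w_k(\Delta_k-\xi_k)\}.$$
Since $P\eta_k=PQ\eta_k$, we get $Pz=P(u+\nu)$ with $u=u'+u''$, where
$$u_i'=\sum_k(Q_{ii}\eta_{k,i}+w_{k,i}\xi_{k,i}),\qquad u''=-P\sum_k(w_k-1)\Delta_k.$$
The bounds already obtained give $\|u_i'\|_2\le C\sigma_i$ and $\|u_i'\|_m\le Ch_i^{1/2}$. Next,
$$u_i''=-\sum_{k'\le k}\ \sum_{j\ne l}P_{ij}Q_{jl}\,\omega_{k',j}\,\eta_{k,l}.$$
Fix $k'$ and $k$. Split the inner sum according to which of $(k',j)$ and $(k,l)$ comes first, and apply (5.3) twice to each part. The squared $m$-norm of the inner sum is at most
$$C(s_{k'}s_k)^{2/m}\sum_{j,l}P_{ij}^2Q_{jl}^2\le C(s_{k'}s_k)^{2/m}\sigma_i^2.$$
Thus $\|u_i''\|_m\le C\sigma_i$, and $E|u|^2\le Cph$. With $m=2N+2$, we also get $E|u|_\infty^m\le C\sum h_i^{N+1}\le Cph^N\to0$.

For (d), take the smallest $k\ge0$ with $2b_1s_k\le s$, so that $s_k\ge c\min(s,1)$. By (5.2), $I_i^-(s)=1$ if $U_i-\gamma_{k,i}\in(0,s_k/2)$. Likewise $I_i^+(s)=1$ if $U_i-\gamma_{k,i}\in(3s_k/2,2s_k)$. For either sign, these events are independent given $\mathcal F_k$, and each has conditional probability at least $s_k/2$ when $w_{k,i}>0$. Since $U_i>\tau_i+s_0$ implies $w_{k,i}>0$, the expectation in (d) is at most
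$$E\exp\{-(s_k/4)\,\#(i\in S:U_i>\tau_i+s_0)\}\le\exp(-cs_k\,\#S).\qquad\blacksquare$$

Define the nonnegative convex functions $G_i(x)=\rho(\tilde e_i-x)-\rho(\tilde e_i)+z_ix$. Almost surely,
$$G_i(\pm x)=\int_0^xI_i^\pm(s)\,ds,\qquad x\ge0. \tag{5.6}$$
Let $\chi=E|P\Gamma|_\infty$ for a standard normal vector $\Gamma$. Then $\chi^{2N+2}\le Cph^N\to0$.

LEMMA 5.2. *There is a constant $c_1>0$ such that, for every nonrandom $R>0$,*
$$\inf\Big\{\sum_iG_i(d_i):d\in V,\ D(d)=R\Big\}\ge c_1R-\mathcal E,$$
*where $\mathcal E\ge0$ and $E\mathcal E\le C\{ph+\sqrt{hR}+(\chi+\chi^2+h)R\}$.*

*Proof.* The variables $J_i^\pm=1\{b_0/2<\pm e_i\le b_0\}$ have means at least $c_0=b_0/(2b_1)$. Put $H=\max(1,2b_0,4/c_0)$. We distinguish two cases.

Suppose first that $\sum_{|d_i|>6H}|d_i|\ge R/2$. By (5.6), $G_i(d_i)\ge\sum_\pm J_i^\pm(\pm d_i-H)_+$. Write $d=v+y$ as in (5.1). Then
$$(\pm d_i-H)_+\ge(\pm y_i-2H)_+-(|v_i|-H)_+,$$
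$$(|y_i|-2H)_+\ge(|d_i|-3H)_+-(|v_i|-H)_+,$$
and $\sum(|v_i|-H)_+\le R/(4H)$. Hence
$$\sum_iG_i(d_i)\ge c_0R/4-R/(2H)-\mathcal E_1\ge c_0R/8-\mathcal E_1,$$
where
$$\mathcal E_1=\sum_\pm\ \sup_{y\in\mathcal K_R}\Big|\sum_i(J_i^\pm-EJ_i^\pm)(\pm y_i-2H)_+\Big|.$$
Symmetrization and contraction give $E\mathcal E_1\le C\chi R$.

In the remaining case, $\sum_{|d_i|\le6H}d_i^2\ge R/2$. The Gaussian width of $\mathcal K_R$ is $\chi R$. By Sudakov's inequality, $\mathcal K_R$ has a $\sqrt R$-net $\mathcal N$ with $\log\#\mathcal N\le C\chi^2R$. By (5.1), $d$ is within $2\sqrt R$ of this net.

Fix a sign and $0<s\le3H$. By Lemma 5.1(d), there is a constant $c_2>0$ such that
$$\Phi(x)=\sum_i(c_2s-I_i^\pm(s))\,1\{\pm x_i>3s/2\}$$
satisfies $Ee^{\Phi(x)}\le1$ for each $x\in V$. Put
$$\varsigma^2=Ah(1+s/h)^{3/2},\qquad A=256/c_2.$$
Let $\pi$ be the equal mixture of the normal laws $N(y,\varsigma^2P)$, $y\in\mathcal N$. The variable $Z^\pm(s)=\int e^\Phi d\pi$ has mean at most one.

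The relative entropy of $N(d,\varsigma^2P)$ with respect to $\pi$ is at most $2R/\varsigma^2+\log\#\mathcal N$. The variational inequality for entropy gives, simultaneously for all $d$ under consideration,
$$\int\Phi\,dN(d,\varsigma^2P)\le2R/\varsigma^2+C\chi^2R+Z^\pm(s).$$
Under $N(d,\varsigma^2P)$, the event $|x_i-d_i|\ge s/2$ has probability at most $\delta_i(s)=2\exp\{-s^2/(8\varsigma^2h_i)\}$, read as zero if $h_i=0$. Therefore
$$\begin{aligned}\sum_iI_i^\pm(s)1\{\pm d_i>s\}\ge{}&c_2s\,\#\{i:\pm d_i>2s\}-2R/\varsigma^2\\&-\Big[\sum_i(c_2s+I_i^\pm(s))\delta_i(s)+C\chi^2R+Z^\pm(s)\Big].\end{aligned}$$

Add the two signs and integrate over $0<s<\min(3H,\sqrt{hR}+hR)$. By (5.6), the left side gives at most $\sum G_i(d_i)$. By (5.1), the first term on the right gives at least
$$c_2\sum_{|d_i|\le6H}d_i^2/8\ge c_2R/16.$$
The second term removes at most $8R/A=c_2R/32$.

The bracket gives a variable $\mathcal E_2$ that does not depend on $d$. With $x=s/\sigma_i$, we have $s^2/(\varsigma^2h_i)\ge x^2/\{A(1+x)^{3/2}\}$. Hence $\int_0^\infty s\delta_i(s)\,ds\le C\sigma_i^2$. Since $EI_i^\pm(s)\le Cs$,
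$$E\mathcal E_2\le C(ph+\chi^2R+\sqrt{hR}+hR).$$
Take $\mathcal E=\mathcal E_1+\mathcal E_2$. $\blacksquare$

LEMMA 5.3. *For each $\eta>0$ there is a constant $C_\eta$, depending only on $\eta,b_0,b_1$, with the following property. For large $n$ and any nonrandom $\mu^*\in V$, with probability at least $1-\eta$,*
$$D(\hat\mu-\mu^*-f^0)\le C_\eta R_0,\qquad R_0=ph+D(\mu-\mu^*)+|\nu|^2.$$

*Proof.* Put $a=\mu-\mu^*$ and $b=f^0-t^0-a$. The objective function at $\mu^*+f^0+d$ is $L(d)=\sum\rho(\tilde e_i-b_i-d_i)$. By convexity, $G_i(b_i+2d_i)\ge2G_i(d_i)-G_i(-b_i)$. Also $G_i(b_i)+G_i(-b_i)=(|b_i|-|\tilde e_i|)_+$. For $d\in V$, Lemma 5.1(c) therefore gives
$$L(2d)-L(0)\ge2\sum_iG_i(d_i)-2(u+\nu)^Td-\sum_i(|b_i|-|\tilde e_i|)_+. \tag{5.7}$$
By Lemma 5.1(b), $E(2|a_i|-|\tilde e_i|)_+\le C\min(a_i^2,|a_i|)$, and
$$\begin{aligned}E(2|f_i^0-t_i^0|-|\tilde e_i|)_+&=\int_0^\infty\Pr(|\tilde e_i|\le s<2|f_i^0-t_i^0|)\,ds\\&\le C\int_0^\infty\min(s,\sigma_i^3s^{-2})\,ds\le C\sigma_i^2.\end{aligned}$$
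So the last sum in (5.7) has mean at most $CR_0$. If $D(d)=R$, then
$$|(u+\nu)^Td|\le|u+\nu|\sqrt R+|u+\nu|_\infty R.$$

Take $R$ to be a large multiple of $R_0$. By Lemmas 5.1(c) and 5.2 and Markov's inequality, with probability at least $1-\eta$ we have $L(2d)>L(0)$ for all $d\in V$ with $D(d)=R$. Since $L$ is convex and $D$ increases continuously along rays, every minimizer $\hat d$ satisfies $D(\hat d/2)<R$. Hence $D(\hat d)\le4R$. $\blacksquare$

*Proof of Theorem 3.1.* Take $\mu^*=P\mu$ in Lemma 5.3. By (5.1), $|\hat\mu-P\mu-f^0|^2=O_p(R+hR^2)$. By Lemma 5.1(a), $E|f^0|^2\le Cp$. $\blacksquare$

*Proof of Theorem 3.2.* For some constant $a>0$ and all large $n$, there is an integer $m\in[1/h,2/h]$ such that $\lceil m\tau\rceil-m\tau$ differs by more than $a$ from each of $0$, $1$ and $\tau+\kappa$. If $\tau=1/2$, then $\kappa\ne0$ and any odd $m$ will do. Otherwise, three consecutive integers give three values of $-m\tau$ modulo one at fixed positive distances from each other. One of them is far from both $0$ and $\tau+\kappa$.

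Form groups $0,1,\dots,p$ of $m$ observations each, and take $\mu=0$. For $x\in R^p$, consider the vector equal to $x_j$ on group $j\ge1$, to $(a/m)\sum_jx_j$ on group $0$, and to zero elsewhere. Let $V$ be the space of these vectors. It is contained in the space of a one-way layout, so its leverages are at most $1/m$.

As a function of $x_j$, the loss from group $j$ is piecewise linear, and all its slopes exceed $a$ in absolute value. The loss from group $0$ is $a$-Lipschitz in $x_j$. Hence $\hat x_j$ is exactly the $l$th order statistic of group $j$, where $l=\lceil m\tau\rceil$.

Thus $\hat x_j=F^{-1}(B_j)$ for independent beta variables $B_j$, with
$$E(B_j-\tau)=\frac{l-m\tau-\tau}{m+1},\qquad mE(B_j-\tau)^2\to\tau(1-\tau),\qquad E(B_j-\tau)^4=O(m^{-2}).$$
By Hoeffding's inequality and Condition 4, $\max_j|B_j-\tau|=o_p(1)$. Expand $F^{-1}$ to second order at $\tau$ and apply Chebyshev's inequality, noting that $m/p\to0$. This gives
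$$\frac mp\sum_{j=1}^p\hat x_j=\frac{l-m\tau-\tau-\kappa}{\phi(0)}+o_p(1).$$
With probability tending to one, group $0$ alone contributes $a^2m^{-1}(\sum_j\hat x_j)^2\ge cp^2/m^3$ to $|\hat\mu|^2$. $\blacksquare$

*Proof of Theorem 4.1.* Let $\pi(t)$ be the vector of an orthonormal basis of $\mathcal V$. Condition 2 says that $|\pi(t)|^2\le b_2p$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), with probability at least $1-pe^{-cn/p}$,
$$\|f\|^2\le\frac2n\sum_if^2(T_i)\qquad\text{for all }f\in\mathcal V. \tag{5.8}$$
On this event we identify $\mathcal V$ with its space $V$ of value vectors, whose leverages are at most $h=2b_2p/n$. Apply Theorem 3.1 given the design, with $\nu=0$ and $R\le C(p^2/n+np^{-2r/q})$. The average squared error at the design points is $O_p(\Omega_{n,p})$. Finally, apply (5.8) to $\hat g-f$, where $f$ approximates $g_0$ as in Condition 1. $\blacksquare$

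For Theorem 4.2 we need a bias bound on a single cell. Let $\mathcal P$ be the polynomials of degree less than $k_0$ in each variable, and let $K=k_0^q$ be its dimension. Take $m$ observations with $T_i$ uniform and errors as in Theorem 4.2. For $x\in\{-1,0,1\}$, let $f_m$ be the minimizer of least norm of
$$\sum_{i=1}^m\rho(e_i-f(T_i))+x\int f,\qquad f\in\mathcal P,\quad\|f\|_\infty\le b_0. \tag{5.9}$$

LEMMA 5.4. *We have $\Pr(\|f_m\|\ge s)\le Ce^{-cms^2}$ and $mE\|f_m\|^2\to K\tau(1-\tau)/\phi(0)^2$. If $\phi'(0)$ exists, then*
$$\limsup_{m\to\infty}\Big|m\phi(0)\,E\!\int f_m+K\kappa\Big|\le2K.$$

*Proof.* On the feasible functions with $\|f\|=s$, the objective minus its value at zero has mean at least $ms^2/(2b_1)-s$. By contraction, the supremum of its centered version has mean at most $Cs\sqrt m$. Changing one observation changes this supremum by at most $Cs$. Convexity and the bounded difference inequality give the tail bound.

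By the convexity argument of Pollard (1991), the coefficients of $\sqrt mf_m$ in an orthonormal basis converge in law to $N(0,\tau(1-\tau)\phi(0)^{-2}I)$. The linear term and the constraint vanish on this scale. The tail bound then gives convergence of second moments.

Now let $f$ be the fit to $m+1$ observations, and let $f^{(i)}$ be the fit without the $i$th, with objective $L_i$. Suppose that $e_i>f(T_i)$. Then $f$ minimizes the convex function $g\mapsto L_i(g)-\tau g(T_i)$ locally, and hence globally, on the feasible set. Since $f^{(i)}$ minimizes $L_i$, we get $f^{(i)}(T_i)\le f(T_i)<e_i$. In the same way, a negative residual stays negative.

Let $n_-$ and $n_0$ count the negative and zero residuals of $f$. We have shown that $\#\{i:e_i\le f^{(i)}(T_i)\}$ lies in $[n_-,n_-+n_0]$. Outside an event of probability $Ce^{-cm}$, the constraint is inactive. Then $n_0\le K$ a.s., and optimality in the constant direction puts $(m+1)\tau-x$ in the same interval. Taking expectations,
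$$\Big|E\int F(f_m)-\tau\Big|\le\frac{K+1}{m+1}+Ce^{-cm}.$$
A second-order expansion of $F$ at zero finishes the proof. $\blacksquare$

*Proof of Theorem 4.2.* Each sieve below consists of piecewise polynomials on boxes with volume of order $M^{-q}$, so Condition 2 holds.

(a) Put $\delta=M^{-r}$. Then $p\delta^2\to\infty$ and $p/n=O(\delta)$. Let $\psi$ be a compactly supported orthonormal wavelet with $k_0$ continuous derivatives and at least $k_0$ vanishing moments (Daubechies, 1992). Set
$$v_j(t)=\sum_l\psi(2^jt_1-l),$$
summing over the terms supported in $1/2\le t_1\le1$.

The $v_j$ are orthogonal and uniformly bounded, and $\|v_j\|^2\to1/2$. By Taylor's formula, $|\int v_jg|\le C2^{-jr}$ for $g\in C_r$. For a small constant $c$, each $c2^{-jr}v_j$ belongs to $C_r$. So does their sum over $j$ when $r$ is not an integer.

Let $A$ be a large constant, and choose $j$ with $M/(2A)<2^j\le M/A$. Take $g_0=c2^{-jr}v_j$, or the whole sum if $r$ is not an integer. Define
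$$\ell(f)=\int v_jf,\qquad \mathcal V=\{f\in S_M:f(0)=p\delta\,\ell(f)\},\qquad p=\dim S_M-1.$$
Then $cA^r\delta\le\ell(g_0)\le CA^r\delta$. Here and below, $c$, $C$ and $C_\eta$ do not depend on $A$.

We first check Condition 1. Given $g\in C_r$, choose $f_1\in S_M$ with $\|f_1-g\|_\infty\le C\delta$. Choose $v^*\in S_M$ with $\|v^*-v_j\|_\infty\le CA^{-r}$, so that $\ell(v^*)\ge1/4$ for large $A$ and $M$. Then $f_1+xv^*\in\mathcal V$ for
$$x=\frac{f_1(0)-p\delta\,\ell(f_1)}{p\delta\,\ell(v^*)-v^*(0)}=O\Big(\frac1{p\delta}+A^r\delta\Big)=O(\delta).$$
So $\mathcal V$ has codimension one and is regular.

There is a second way to meet the constraint. Let $B$ be the B-spline supported on $[0,1/M]^q$ with $B(0)=1$, and note that $\ell(B)=0$. With $f_1$ now approximating $g_0$, put
$$f^*=f_1+\{p\delta\,\ell(f_1)-f_1(0)\}B\in\mathcal V.$$
The coefficient of $B$ is at most $CA^rp\delta^2$ in absolute value. The value vectors therefore satisfy $ED(g_0-f^*)\le CA^rn\delta^2$. Also $ph\le Cn\delta^2$. By Lemma 5.3 and Markov's inequality, $d=\hat g-f^*-f^0$ satisfies
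$$D(d)\le C_\eta A^rn\delta^2$$
with probability at least $1-\eta$ for large $n$.

Inequality (5.8) also holds, with probability tending to one, for all piecewise polynomials on the $M^q$ cubes. On each cube, $\sup|f|\int|f|\le C\int f^2$. Applying (5.8) one cube at a time gives $\int|f|\le Cn^{-1}\sum_i|f(T_i)|$ for $f\in S_M$. Hence
$$|\ell(d)|\le C\{(D(d)/n)^{1/2}+D(d)/n\}\le C_\eta A^{r/2}\delta+o(\delta).$$
By (5.8) and Lemma 5.1(a), $\ell(f^0)=O_p(n^{-1/2})=o_p(\delta)$. Consequently
$$\ell(\hat g)\ge\{cA^r-C-C_\eta A^{r/2}-o_p(1)\}\delta,$$
which exceeds $\delta$ once $A$ is large. The constraint then forces $\hat g(0)\ge p\delta^2\to\infty$. Since $|g_0|\le1$, the corner cube contributes at least $c(p\delta^2)^2/p\asymp p^{1-4r/q}$ to $\|\hat g-g_0\|^2$.

(b) Cut each of the $M^q$ cubes along $t_1$ into equal slabs numbered $l=0,\dots,k_0$. Let $v=(-1)^l\binom{k_0}{l}$ on slab $l$. On each cube, $v$ is orthogonal to $\mathcal P$.

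Halve the slabs on which $v>0$, and call these halves and the remaining slabs *cells*. Write $v_I$ for the value of $v$ on cell $I$, and $|I|$ for the volume of the cell. Within one cube,
$$\sum_Iv_I=2^{k_0-1},\qquad \sum_I|v_I|=3\cdot2^{k_0-1}. \tag{5.10}$$
Let $\mathcal W$ consist of the functions that agree on each cell with a member of $\mathcal P$. Let $\ell_0(f)$ be the integral of $vf$ over the corner cube, and let $\ell(f)$ be its integral over the rest. Define
$$\mathcal V=\{f\in\mathcal W:\ell(f)+a\,\ell_0(f)=0\},\qquad a=2^{k_0+2}nM^{-q}.$$
This space contains $S_M$, so it is regular.

Condition on the cell counts $n_I$. With probability tending to one, they equal $n|I|(1+o(1))$ uniformly. For some Lagrange multiplier $\lambda$, the estimate $\hat g$ minimizes (1.2) plus $\lambda(\ell+a\ell_0)$ over $\mathcal W$. Adding a constant on one cell $I$ of the corner cube shows that $|\lambda|a|I|\le n_I$. Thus $|\lambda|\le2n/a$.

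On each cell $I$ outside the corner cube, $\hat g$ therefore minimizes the loss on that cell plus $x_I$ times the cell average, where $|x_I|=|\lambda v_I|\,|I|\le1/2$. Let $f_I^\pm$ solve (5.9) on the rescaled cell with $x=\pm1$. By Lemma 5.4, with probability tending to one their constraints are all inactive. The average of a minimizer is nonincreasing in $x$. So the average of $\hat g$ on $I$ lies between the averages $\bar f_I^+$ and $\bar f_I^-$, and
$$\ell(\hat g)\le\sum_{v_I>0}v_I|I|\,\bar f_I^-+\sum_{v_I<0}v_I|I|\,\bar f_I^+,$$
where the sums omit the corner cube.

The terms on the right are conditionally independent, with total variance $O(1/n)$. By Lemma 5.4 and (5.10), their total mean is at most
$$\frac{K(M^q-1)2^{k_0-1}}{n\phi(0)}\{-\kappa+6+o(1)\}\le-\frac{cp}n.$$
Since $p/\sqrt n\to\infty$, we get $\ell(\hat g)\le-cp/(2n)$ with probability tending to one. The constraint gives $\ell_0(\hat g)\ge cp^2/n^2$. By the Cauchy–Schwarz inequality,
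$$\|\hat g\|^2\ge cM^q\ell_0(\hat g)^2\ge cp^5/n^4.$$

(c) Use the piecewise polynomials on the $M^q$ cubes. For $g_0=0$, condition on the cube counts and apply Lemma 5.4 with $x=0$. With probability tending to one all constraints are inactive, so on each cube the norm of $\hat g$ is at least that of the solution of (5.9). Chebyshev's inequality gives $\|\hat g\|^2\ge cp/n$ with probability tending to one.

For the other bound, take $g_0=cM^{-r}\sum_{l=0}^{M-1}\psi_0(Mt_1-l)$. Here $\psi_0\neq0$ is smooth, is supported in $(0,1)$, and has $k_0$ vanishing moments. Then $g_0$ is orthogonal to the sieve, and $\|\hat g-g_0\|\ge\|g_0\|\ge cM^{-r}$. $\blacksquare$

*Proof of the Remark after Corollary 4.1.* Let $a=\mu-\mu^*$ and $L(d)=\sum\rho(e_i+a_i-d_i)$. For $d\in V$ with $D(d)=R$, the mean of $L(d)-L(0)$ is at least $cR-CD(a)$. By contraction and (5.1), the supremum of its centered version has mean at most $C(\sqrt{pR}+\chi R)$. Thus Lemma 5.3 holds with $f^0=0$ and $R_0=p+D(a)$. At the usual dimension $p\asymp np^{-2r/q}$, so replacing $ph$ by $p$ changes nothing in the proofs of Theorems 4.1 and 4.2(a). The second bound of Theorem 4.2(c) holds for any loss. $\blacksquare$

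*Proof of Theorem 4.3.* If $\|f-g_0\|_\infty\le b_0$, the population excess loss of $f$ lies between $\|f-g_0\|^2/(2b_1)$ and $b_1\|f-g_0\|^2/2$. Hence $\|g^*-g_0\|^2\le Cp^{-2r/q}\le Cp/n$.

Put $\zeta(t)=\tau-\Pr(Y\le g^*(t)\mid T=t)$. Then $E\pi(T)\zeta(T)=0$ and $E\zeta^2(T)\le Cp/n$. The errors $Y_i-g^*(T_i)$ satisfy Condition 3 with $b_0/2$ in place of $b_0$.

To construct $\nu$, divide the sample into halves $I_1$ and $I_2$. For $i\in I_2$, put
$$\nu_i=\pi(T_i)^T\Big\{\sum_{j\in I_2}\pi(T_j)\pi(T_j)^T\Big\}^{-1}\sum_{j\in I_1}\pi(T_j)\zeta(T_j).$$
Define $\nu_i$ for $i\in I_1$ by interchanging the halves. Then $\sum_i\pi(T_i)\nu_i=\sum_i\pi(T_i)\zeta(T_i)$, so $\nu$ has the required projection.

By (5.8) for each half, $|\nu|^2=O_p(pE\zeta^2)=O_p(p^2/n)$. Condition on the half containing $i$, and suppose that it satisfies (5.8). Then $\nu_i$ is a sum of independent centered terms bounded by $Cp/n$, with total variance at most $Cp/n$. Bernstein's inequality and a union bound give $|\nu|_\infty=o_p(1)$.

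Theorem 3.1 now applies given the design, with $\mu_i=g^*(T_i)$ and $R=O_p(p^2/n)$. Together with (5.8), it proves the stated bound. At $p\asymp n^{q/(2r+q)}$, we have $p^5/n^4=O(p/n)$ exactly when $r\ge q/6$. For $r<q/6$, Theorem 4.2(b) supplies a counterexample, and Condition 5 holds there with $g^*=g_0=0$. $\blacksquare$
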